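\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\title{A Short Proof of the Consistency of the Drift Estimator for
Multidimensional Ornstein-Uhlenbeck Processes that Need Not Be Stable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Basak and Lee that the least squares
estimator of the drift matrix $F$ of an Ornstein-Uhlenbeck process is strongly
consistent, under a rank condition, when the eigenvalues of $F$ with positive
real part are distinct. The proof has two steps. (1) One identity for time
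shifts shows that the sample Gram matrix grows at least linearly and dominates
a multiple of its block diagonal, wherever the eigenvalues lie. (2) A standard
martingale inequality is applied to each block. This also gives the almost sure
rate $\sqrt{\log T/T}$. We then consider the accompanying bound on the mean
normalized error. It fails for the scalar explosive process. We prove it when
$F$ has no positive real eigenvalue, and we bound all moments of lower order
without that restriction.
\end{abstract}

\section{Introduction}

Linear stochastic differential equations can contain decaying, oscillating and
exploding modes at once, and one would like to estimate the drift without
knowing which are present. Consider the Ornstein-Uhlenbeck (OU) process
\begin{equation}\label{sde}
dY_t=FY_t\,dt+A\,dW_t ,
\end{equation}
where $F$ and $A$ are real matrices of sizes $p\times p$ and $p\times r$, $W$ is
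a standard Brownian motion in $\mathbb R^r$, and $Y_0$ is independent of $W$.
With a prime for transposition, put
\[
C_T=\int_0^TY_tY_t'\,dt,\qquad S_T=\int_0^TY_t\,dW_t',\qquad
V_T=\Tr(S_T'C_T^{-1}S_T).
\]
The least squares estimator $\hat F_T=(\int_0^TdY_t\,Y_t')C_T^{-1}$ satisfies
\begin{equation}\label{err}
\hat F_T-F=AS_T'C_T^{-1},\qquad
\|\hat F_T-F\|^2\le\|A\|^2\,V_T/\lmin(C_T).
\end{equation}
Basak and Lee \cite[Theorem 2.1]{BL} showed, under assumptions (a) and (b) of
Section \ref{s2}, that almost surely $\lmin(C_T)$ grows at least linearly and
$\hat F_T\to F$. Our purpose is to prove this simply.

The difficulty comes from the exploding modes. The general bound for $V_T$, of
the type found by Lai and Wei \cite{LW82}, is $O(\log\lmax(C_T))$. For an
exploding process this is $O(T)$, and \eqref{err} then shows only that the error
is bounded. The same loss appears in the recent continuous time bounds of
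\cite{SF}.

The usual remedy is to study each type of mode separately and then to prove that
the cross terms of $C_T$ are negligible. In discrete time this is the method of
Lai and Wei \cite{LW83} and Nielsen \cite{N05}, and of the finite sample
analysis of Sarkar and Rakhlin \cite{SR}; see also \cite{DST,FTM}. In \cite{BL}
it requires a nondegenerate limit for the explosive part, a perturbation
argument giving $Y_T'C_T^{-1}Y_T\to0$ for the remaining part, growth estimates
for zero and imaginary eigenvalues, and a martingale convergence theorem.

We use instead the inequality
\begin{equation}\label{key}
HC_TH'\le K\,C_T\qquad\text{for large }T,
\end{equation}
valid for each polynomial $H$ in $F$. It holds because $HY_t$ is a fixed
combination of finitely many present and past values of $Y$, up to a stationary
error. Spectral projections are polynomials in $F$, so \eqref{key} separates the
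modes at the cost of a constant. We estimate no cross term, and we need neither
the limit of the explosive part nor an exponential lower bound for it.

The other ideas in the consistency proof are known. Filtering by the
characteristic polynomial to bound $\lmin$ from below is classical in discrete
time; see Lai and Wei \cite{LW85}. Wei \cite{W85} obtained consistency by
splitting the regressors into weakly correlated groups, and \eqref{key} supplies
a substitute for his hypothesis. Lemma \ref{mart} is an instance of the method
of mixtures \cite{PLS,APS}, and bounds of its form appear in Whitehouse, Wu and
Ramdas \cite{WWR}. We prove all that we use apart from textbook facts.

Section \ref{s2} states the assumptions and the theorems. Section \ref{s3}
proves \eqref{key}, and Section \ref{s4} completes the proof of consistency.
Section \ref{s5} corrects and proves the efficiency statement of \cite{BL} and
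ends with some remarks. The Appendix weakens assumption (b).

\section{Basic Assumptions and the Main Theorem}\label{s2}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm. Inequalities
between symmetric matrices are inequalities between quadratic forms, and
$\kappa(B)=\lmax(B)/\lmin(B)$. The letter $K$ denotes a finite quantity that
does not depend on time and may change from line to line. In almost sure
statements it may depend on the path. The filtration is generated by $Y_0$ and
$W$.

\textbf{Assumptions.}

(a) The matrix $[A:FA:\cdots:F^{p-1}A]$ has rank $p$.

(b) Every eigenvalue of $F$ with positive real part is simple.

For $0\le h\le t$ the solution of \eqref{sde} satisfies
\begin{equation}\label{voc}
Y_t=e^{Fh}Y_{t-h}+\int_{t-h}^te^{F(t-u)}A\,dW_u .
\end{equation}
The integral is independent of the past up to time $t-h$, and its covariance is
\begin{equation}\label{Q}
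Q_h=\int_0^he^{Fu}AA'e^{F'u}\,du>0\qquad(h>0).
\end{equation}
Indeed, if $x'e^{Fu}A$ vanishes on $[0,h]$, then differentiation at $0$ gives
$x'F^jA=0$ for all $j$, so $x=0$ by (a). We use (a) only through \eqref{Q}.

A change of basis $Y\mapsto MY$ replaces $F,A,C_T,\hat F_T$ by $MFM^{-1}$, $MA$,
$MC_TM'$, $M\hat F_TM^{-1}$. It affects neither the assumptions nor the
conclusions below. We may therefore use the real Jordan form and suppose that
\[
F=\diag(G_0,G_1,\dots,G_k),
\]
where $G_0$ carries all eigenvalues with nonpositive real part. By (b), each
other block is either a number $a_i>0$ or a $2\times2$ matrix
\[
a_iI+b_iJ,\qquad a_i>0,\quad b_i\ne0,\quad
J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
Terms that refer to an absent block are to be omitted. Let $U_{it}$, $A_i$,
$S_{iT}$ be the corresponding groups of rows of $Y_t$, $A$, $S_T$, and let
$C_{iT}$ be the diagonal blocks of $C_T$. Each $U_i$ is an OU process with
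coefficients $G_i,A_i$. It inherits \eqref{Q}, since its matrix $Q_h$ is a
principal submatrix of that of $Y$.

The characteristic polynomials of the blocks are pairwise coprime. By the
Chinese remainder theorem, the coordinate projection $P_i$ onto block $i$ is a
real polynomial in $F$. For a block $a_iI+b_iJ$, so is $J_i=(F-a_iI)P_i/b_i$,
which equals $J$ on that block and zero elsewhere.

The main theorem is \cite[Theorem 2.1]{BL}, with a rate added.

\begin{theorem}\label{main}
Under (a) and (b), almost surely,
\[
\liminf_{T\to\infty}\frac{\lmin(C_T)}{T}>0
\qquad\text{and}\qquad
\|\hat F_T-F\|=O\Bigl(\sqrt{\frac{\log T}{T}}\Bigr).
\]
In particular $\hat F_T\to F$ almost surely.
\end{theorem}

When $E\|Y_0\|^2<\infty$, so that $E(C_T)$ exists, put
\[
R_T=\Tr\bigl[(\hat F_T-F)E(C_T)(\hat F_T-F)'\bigr].
\]
Theorem 2.2 of \cite{BL} asserts that $E(R_T^{1/2})=O(1)$ under (a) and (b), a
property called asymptotic efficiency there. That assertion needs a correction.

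\begin{theorem}\label{eff}
Assume (a), (b) and $E\|Y_0\|^2<\infty$. Then $E(R_T^s)=O(1)$ as $T\to\infty$
\begin{enumerate}
\item[(i)] for $0<s<1/2$, with no further condition;
\item[(ii)] for $0<s<1$, if $F$ has no eigenvalue in $(0,\infty)$;
\item[(iii)] for all $s>0$, if $F$ has no eigenvalue with positive real part.
\end{enumerate}
However, if $p=r=1$, $A=1$, $Y_0=0$ and $F>0$, then $E(R_T^{1/2})\to\infty$.
\end{theorem}

\section{Eigenvalues in Arbitrary Position}\label{s3}

In this section nothing is assumed about the eigenvalues of $F$.

\begin{theorem}\label{gram}
Assume (a), and let $H$ be a real polynomial in $F$. Almost surely,
\begin{enumerate}
\item[(i)] $\liminf_{T\to\infty}\lmin(C_T)/T>0$;
\item[(ii)] $HC_TH'\le KC_T$ for all large $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $h>0$ and a real polynomial $q(z)=\sum_{j=0}^pq_jz^j$, and put
$|q|=\sum_j|q_j|$. Solve \eqref{voc}, with lag $jh$, for $Y_{t-jh}$ and sum over
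$j$. For $t\ge ph$ this gives
\begin{equation}\label{shift}
\tilde Y_t:=\sum_{j=0}^pq_jY_{t-jh}=q(e^{-Fh})Y_t+\eta_t,
\qquad
\eta_t=-\sum_{j=1}^pq_j\int_{t-jh}^te^{F(t-jh-u)}A\,dW_u .
\end{equation}
The triangle inequality in $L^2[ph,T]$, applied to $x'\tilde Y$ for each $x$,
yields
\begin{equation}\label{tri}
\int_{ph}^T\tilde Y_t\tilde Y_t'\,dt\le|q|^2\,C_T .
\end{equation}
The process $\eta$ is centered, Gaussian and stationary, and $\eta_t$ depends
only on the increments of $W$ in $[t-ph,t]$. Cut the time axis into intervals of
length $ph$. The integrals of $\eta_t\eta_t'$ over the odd intervals are
i.i.d., and so are those over the even ones. By the strong law of large numbers
and monotonicity of the integral in $T$,
\begin{equation}\label{lln}
\frac1T\int_{ph}^T\eta_t\eta_t'\,dt\longrightarrow
\Sigma:=E(\eta_t\eta_t')\qquad\text{a.s.}
\end{equation}
The two assertions come from two choices of $q$.

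(i) Take for $q$ the polynomial $\phi_h(z)=\det(I-ze^{Fh})$. It is a multiple of
the characteristic polynomial of $e^{-Fh}$, so $\tilde Y=\eta$ by the
Cayley-Hamilton theorem. Since $q_0=1$, the vector $\eta_t$ is the integral in
\eqref{voc} plus a vector known at time $t-h$. Hence $\Sigma\ge Q_h>0$, and (i)
follows from \eqref{tri} and \eqref{lln}.

(ii) Take $h$ with $h\|F\|<\log2$, so that $Fh=\sum_{j\ge1}(I-e^{-Fh})^j/j$. The
real polynomials in $e^{-Fh}$ form a finite dimensional, hence closed, algebra.
It therefore contains $F$ and $H$. Thus $H=q(e^{-Fh})$ for some $q$, which by
Cayley-Hamilton may be taken of degree at most $p$. Now \eqref{shift} reads
$HY_t=\tilde Y_t-\eta_t$, so
$HY_tY_t'H'\le2\tilde Y_t\tilde Y_t'+2\|\eta_t\|^2I$ for $t\ge ph$. Integrate,
and use \eqref{tri} and $I\le C_T/\lmin(C_T)$:
\begin{equation}\label{dom}
HC_TH'\le\left(2|q|^2+
\frac{\|H\|^2\Tr C_{ph}+2\int_{ph}^T\|\eta_t\|^2\,dt}{\lmin(C_T)}\right)C_T .
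\end{equation}
By \eqref{lln} and (i), the factor in parentheses stays bounded as
$T\to\infty$.
\end{proof}

\section{Consistency for General Ornstein-Uhlenbeck Processes}\label{s4}

To deduce Theorem \ref{main} we need one martingale inequality.

\begin{lemma}\label{mart}
Let $X$ be a continuous adapted process in $\mathbb R^d$, and put
$B_t=\int_0^tX_uX_u'\,du$ and $N_t=\int_0^tX_u\,dW_u'$. There is a random
variable $\xi\ge0$, with $P(\xi>x)\le4re^{-x}$ for all $x$, such that almost
surely, for all $t$ with $B_t>0$,
\[
\Tr(N_t'B_t^{-1}N_t)\le
r\Bigl[4\xi+2d\log\bigl(4\kappa(B_t)\bigr)
+8\log\bigl(2+|\log\lmin(B_t)|\bigr)\Bigr].
\]
\end{lemma}

\begin{proof}
Let $m_t$ be a column of $N_t$. For $\theta\in\mathbb R^d$, the process
$\exp(\theta'm_t-\frac12\theta'B_t\theta)$ is a positive local martingale, hence
a supermartingale. For $j\in\mathbb Z$, average it over
$\theta\sim N(0,e^{-j}I)$. Completing the square shows that the average is
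\[
L^j_t=\det(I+e^{-j}B_t)^{-1/2}
\exp\bigl\{\tfrac12m_t'(B_t+e^jI)^{-1}m_t\bigr\}.
\]
This is a positive continuous supermartingale starting at $1$, so
$P(\sup_tL_t^j>c)\le1/c$ by the maximal inequality. Define $e^\xi$ as the
supremum of $L_t^j/(1+j^2)$ over $t$, $j$ and the $r$ columns. The tail bound
follows from $\sum_j(1+j^2)^{-1}<4$.

Given $t$, choose $j=\lfloor\log\lmin(B_t)\rfloor$. Then $B_t+e^jI\le2B_t$ and
$I+e^{-j}B_t\le4\kappa(B_t)I$. Taking logarithms in $L^j_t\le(1+j^2)e^\xi$, we
get
\[
\tfrac14m_t'B_t^{-1}m_t\le\xi+\tfrac d2\log\bigl(4\kappa(B_t)\bigr)+\log(1+j^2).
\]
Use $1+j^2\le(2+|\log\lmin(B_t)|)^2$ and sum over the columns.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The first assertion is Theorem \ref{gram}(i). By \eqref{err}, it remains to show
that $V_T=O(\log T)$. All bounds below hold almost surely for large $T$.

Theorem \ref{gram}(ii), applied to each $P_i$, gives
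$\diag(C_{0T},\dots,C_{kT})=\sum_iP_iC_TP_i\le KC_T$. Inversion reverses this
inequality, so
\begin{equation}\label{split}
V_T\le K\sum_{i=0}^k\Tr(S_{iT}'C_{iT}^{-1}S_{iT}).
\end{equation}

By \eqref{voc}, $E(\|Y_t\|^2\mid Y_0)$ grows at most exponentially. Since
$\|e^{G_0t}\|=O(t^p)$, the quantity $E(\|U_{0t}\|^2\mid Y_0)$ grows at most
polynomially. For a large constant $c$, the integral
\[
\int_0^\infty\bigl(e^{-ct}\|Y_t\|^2+(1+t)^{-c}\|U_{0t}\|^2\bigr)\,dt
\]
thus has finite conditional mean and is finite. Hence $\Tr C_T=O(e^{cT})$ and
$\Tr C_{0T}=O(T^c)$. Also $\lmin(C_{iT})\ge\lmin(C_T)\ge1$. It follows that
\[
\log\bigl(2+|\log\lmin(C_{iT})|\bigr)=O(\log T)\quad\text{for every }i,
\qquad \kappa(C_{0T})=O(T^c).
\]

For $i\ge1$, the condition number $\kappa(C_{iT})$ is bounded. It equals $1$ for
a block of size one. For a block of size two, Theorem \ref{gram}(ii) with
$H=J_i$ gives $JC_{iT}J'\le KC_{iT}$. The rotation $J$ exchanges the principal
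axes of $C_{iT}$, so $\kappa(C_{iT})\le K$.

Lemma \ref{mart} with $X=U_i$ now shows that each term of \eqref{split} is
$O(\log T)$.
\end{proof}

\section{Asymptotic Efficiency}\label{s5}

We turn to Theorem \ref{eff}. In this section all constants are deterministic,
and $\|\cdot\|_s$ is the norm of $L^s(P)$. We need a version of Theorem
\ref{gram}(i) for moments.

\begin{lemma}\label{wish}
Assume (a) and let $s\ge1$. There are $n$ and $K$, depending only on $p$ and
$s$, such that for all $h>0$ and $T\ge(n+1)ph$, the matrix $C_T$ is almost
surely invertible and
\[
\|\Tr(C_T^{-1}Q_h)\|_s\le K|\phi_h|^2/T .
\]
The same bound holds conditionally on $Y_0$.
\end{lemma}

\begin{proof}
Take an integer $n\ge p+2s$ and put $\ell=T/(n+1)\ge ph$. Let $\eta$ and
$\Sigma\ge Q_h$ be as in the proof of Theorem \ref{gram}(i). For
$\ell\le t\le2\ell$, the vectors $\eta_{t+i\ell}$, $0\le i<n$, are independent
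of one another and of $Y_0$. So
\[
\Omega_t=\Sigma^{-1/2}\Bigl(\sum_{i=0}^{n-1}\eta_{t+i\ell}\eta_{t+i\ell}'\Bigr)
\Sigma^{-1/2}
\]
is a standard Wishart matrix with $n$ degrees of freedom. Each diagonal entry of
its inverse is distributed as $1/\chi^2_{n-p+1}$ \cite[Section 3.2]{M}, which
belongs to $L^s$ because $n-p+1>2s$. By \eqref{tri},
$\int_\ell^{2\ell}\Omega_t\,dt\le|\phi_h|^2\Sigma^{-1/2}C_T\Sigma^{-1/2}$. Hence
$C_T>0$, and the convexity of $B\mapsto\Tr B^{-1}$ on positive definite matrices
gives
\[
\Tr(C_T^{-1}Q_h)\le\Tr(C_T^{-1}\Sigma)
\le\frac{|\phi_h|^2}{\ell^2}\int_\ell^{2\ell}\Tr\Omega_t^{-1}\,dt .
\]
Minkowski's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{eff}]
Put $\Gamma_T=E(C_T)$ and $\tau_T=\Tr(C_T^{-1}\Gamma_T)$. By \eqref{err},
$R_T\le\|A\|^2V_T\tau_T$. For fixed $T$, apply Lemma \ref{mart} to
$X_t=\Gamma_T^{-1/2}Y_t$. At $t=T$ its left side is $V_T$, while $E\Tr B_T=p$
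and $\Tr B_T^{-1}=\tau_T$. The eigenvalues of $B_T$ lie between $1/\tau_T$ and
$\Tr B_T$, so
\[
V_T\le K\bigl[\xi+\log(2+\Tr B_T+\tau_T)\bigr],
\]
with a tail bound for $\xi$ that does not depend on $T$. If some positive moment
of $\tau_T$ is bounded, then all moments of $V_T$ are bounded. The ranges of $s$
in (i)--(iii) are open. By H\"older's inequality it is therefore enough to prove
that $E(\tau_T^s)=O(1)$ in those ranges.

\underline{Case 1:} One block in the right half plane.

Let $G_i$, $i\ge1$, have size $d_i\in\{1,2\}$, and put
$\sigma_{iT}=E(\Tr C_{iT})/\Tr C_{iT}$. The matrix $e^{-a_it}e^{G_it}$ is
orthogonal, so $\|U_{it}\|=e^{a_it}\|Z_t\|$, where
\begin{equation}\label{Z}
Z_t=e^{-G_it}U_{it}=U_{i0}+\int_0^te^{-G_iu}A_i\,dW_u .
\end{equation}
Since $E\|Z_t\|^2$ is bounded,
$\sigma_{iT}\le K(\int_{T-1}^T\|Z_t\|^2dt)^{-1}$. Given $Y_0$, the vector $Z_t$
is Gaussian, and its covariance is positive definite and increases with $t$. Its
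density is thus bounded uniformly in $Y_0$ and $t\ge1$. As $\|z\|^{-2s}$ is
locally integrable on $\mathbb R^{d_i}$ for $2s<d_i$, Jensen's inequality gives
\begin{equation}\label{sig}
E(\sigma_{iT}^s\mid Y_0)\le K\int_{T-1}^TE(\|Z_t\|^{-2s}\mid Y_0)\,dt\le K
\qquad(0<s<d_i/2,\ T\ge2).
\end{equation}

\underline{Case 2:} All eigenvalues in the closed left half plane.

Here $\phi_h(z)=\prod_\lambda(1-ze^{\lambda h})$, the product being over the
eigenvalues of $F$, so $|\phi_h|\le2^p$ for every $h$. With $q=\phi_h$, each
function $f(t)=x'e^{Ft}A$ satisfies $f(t)=-\sum_{j\ge1}q_jf(t-jh)$. Taking norms
in $L^2[ph,(p+1)h]$ gives
\[
Q_{(p+1)h}\le(1+4^p)\,Q_{ph}\qquad\text{for all }h>0 .
\]
Fix $s\ge1$, take $n$ from Lemma \ref{wish}, and let $h=T/((n+1)p)$ with
$T\ge1$. The ratio $(T+1)/h$ is bounded, so a bounded number of applications of
the last inequality gives $Q_{T+1}\le KQ_h$. Next, $E(Y_0Y_0')\le KQ_1$ by
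\eqref{Q}, and so
\[
E(Y_tY_t')=e^{Ft}E(Y_0Y_0')e^{F't}+Q_t\le KQ_{t+1}.
\]
Therefore $\Gamma_T\le KTQ_h$. Lemma \ref{wish} now yields
$E(\tau_T^s\mid Y_0)\le K$ for every $s\ge1$, which proves (iii).

\underline{Case 3:} The mixed model, $k\ge1$.

For a symmetric $2\times2$ matrix $B$ we have $B+JBJ'=(\Tr B)I$. Hence
\[
D_T=\diag\bigl(C_{0T},(\Tr C_{1T})I,\dots,(\Tr C_{kT})I\bigr)
\]
is the sum of $HC_TH'$ as $H$ runs through the $P_i$ and the $J_i$. So
$D_T\le\Delta_TC_T$, where $\Delta_T$ is the sum of the corresponding factors in
\eqref{dom}. This gives
\begin{equation}\label{tau}
\tau_T\le\Delta_T\Tr(D_T^{-1}\Gamma_T)
=\Delta_T\Bigl[\Tr\bigl(C_{0T}^{-1}E(C_{0T})\bigr)+\sum_{i=1}^k\sigma_{iT}\Bigr].
\end{equation}
Condition on $Y_0$, fix $v\ge1$ and let $T$ be large. By Gaussian moment bounds,
the numerator in \eqref{dom} has $L^{2v}$ norm at most $K(\|Y_0\|^2+T)$. By
Lemma \ref{wish} with $h=1$, the $L^{2v}$ norm of $1/\lmin(C_T)$ is at most
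$K/T$. Thus the conditional $L^v$ norm of $\Delta_T$ is at most
$K(1+\|Y_0\|^2)$. The bracket in \eqref{tau} is controlled by \eqref{sig} and by
Case 2 applied to $U_0$. Since $v$ is arbitrary, H\"older's inequality gives
\[
E(\tau_T^s\mid Y_0)\le K(1+\|Y_0\|^2)^s\qquad
\text{for }0<s<\tfrac12\min_{i\ge1}d_i .
\]
Such an $s$ is less than $1$, so the right side is integrable. This proves (i).
It also proves (ii), where every $d_i$ equals $2$.

\underline{The counterexample.}

Let $p=r=1$, $A=1$, $Y_0=0$ and $F>0$. The martingale $Z_t=e^{-Ft}Y_t$
converges, almost surely and in $L^2$, to a nondegenerate normal variable $Z$.
Consequently $e^{-2FT}C_T\to Z^2/(2F)$ almost surely, and
$e^{-2FT}E(C_T)\to1/(2F)^2$. By the It\^o isometry,
\[
e^{-FT}S_T=\int_0^Te^{-F(T-t)}Z_t\,dW_t=Z_{T/2}\,\zeta_T+o_{L^2}(1),
\qquad\zeta_T=\int_{T/2}^Te^{-F(T-t)}\,dW_t .
\]
Thus $R_T^{1/2}=|S_T|(EC_T)^{1/2}/C_T$ differs from $|\zeta_T/Z_{T/2}|$ by a
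term that tends to $0$ in probability. The variables $\zeta_T$ and $Z_{T/2}$ are
independent centered normals of equal variance, so their ratio is standard
Cauchy. By Fatou's lemma for convergence in distribution,
$E(R_T^{1/2})\to\infty$.
\end{proof}

\begin{remark}
This Cauchy limit is well known; see \cite[(2.20)]{LL}. The step of
\cite[Section 6]{BL} that it contradicts is the claim that the limit of
$e^{-FT}C_Te^{-F'T}$ has an integrable inverse. In the example that inverse is
$2F/Z^2$. Since $(ER_T)^{1/2}\ge E(R_T^{1/2})$, taking the square root outside
the expectation does not rescue the bound.
\end{remark}

\textbf{Concluding remarks and discussion}

By Theorem \ref{eff}(i), the normalized error is always bounded in probability
under the stated assumptions, and the counterexample shows that the range
$s<1/2$ cannot be enlarged in general. We have not shown that $E(R_T^{1/2})$
diverges for every $F$ with a positive real eigenvalue.

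In Section \ref{s4}, assumption (b) serves only to control the condition numbers
of the explosive blocks. Some hypothesis of this kind is to be expected. In
discrete time, least squares is inconsistent when an explosive root has
geometric multiplicity greater than one \cite{N08,PM}.

\section{Appendix}

\subsection{Repeated Eigenvalues in the Right Half Plane}

Remark 3.1 of \cite{BL} allows repeated explosive eigenvalues when the minimal
and characteristic polynomials agree. The next theorem covers that case. It also
covers companion matrices, and so all continuous autoregressions. Its proof uses
the classical limit of the explosive part, as in \cite{LW83,BL}.

\begin{theorem}
Theorem \ref{main} remains true if (b) is replaced by the condition that each
eigenvalue of $F$ with positive real part has a one dimensional eigenspace.
\end{theorem}

\begin{proof}
Take one block $G_i$, $i\ge1$, for each real eigenvalue and each conjugate pair
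in the right half plane. The $P_i$ are still polynomials in $F$. The proof in
Section \ref{s4} applies once we show that $\kappa(C_{iT})$ grows at most
polynomially.

Write $G=G_i$. The integral in \eqref{Z} is a martingale bounded in $L^2$, so
$Z_t$ has an almost sure limit $Z$. By dominated convergence,
\[
e^{-GT}C_{iT}e^{-G'T}=\int_0^Te^{-Gt}Z_{T-t}Z_{T-t}'e^{-G't}\,dt
\longrightarrow B=\int_0^\infty e^{-Gt}ZZ'e^{-G't}\,dt .
\]
If $B$ is singular, the complex vectors $x$ with $x'e^{-Gt}Z=0$ for all $t\ge0$
form a nonzero space. Differentiation shows that it is invariant under $G'$, so
$w'Z=0$ for some eigenvector $w$ of $G'$. Up to scalars $G'$ has at most two
eigenvectors. For each of them, with eigenvalue $\lambda$,
\[
w'Z=w'U_{i0}+\int_0^\infty e^{-\lambda u}w'A_i\,dW_u ,
\]
and $w'A_i\ne0$ by \eqref{Q}. The integral is independent of $Y_0$ and has no
atoms, so $P(w'Z=0)=0$. Hence $B>0$ almost surely, and
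$\kappa(C_{iT})=O(\|e^{GT}\|^2\|e^{-GT}\|^2)$. This is at most polynomial in
$T$, because the eigenvalues of $G$ have a common real part.
\end{proof}

\end{document}
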